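# Spurious Activation in Bayesian Tensor Response Regression With Spatially Smoothed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian tensor response regression treats the errors in different voxels as independent, although brain images are routinely smoothed before analysis. This article determines how the multiway stick breaking posterior behaves when a $D$-way image contains smoothed noise and no activation. For a moving average of width $h$ there is a sharp threshold. The posterior mean retains a spurious component if the fitted error variance is less than $h^{D-1}$ times the true one, and loses it if the fitted variance is larger. The correctly specified model with white noise lies exactly on this threshold, so any amount of smoothing produces a spurious component. For $D\ge3$ we find the exact order of its size for general kernels, and show that the local shrinkage parameters amplify it when the correlation is weak. Finally, the fraction of voxels whose credible intervals exclude zero tends to 0 under white noise and to 1 under wide moving averages. All results concern the exact hierarchical posterior at an arbitrary fixed rank.

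**Keywords and phrases:** false positives, fMRI studies, model misspecification, multiway stick breaking shrinkage prior, spatial smoothing, tensor response.

## 1. Introduction

A brain activation study relates a sequence of images to a stimulus, in order to find the voxels that respond to it. Guhaniyogi and Spencer (2021) treat each image as a tensor response, give the coefficient tensor a PARAFAC decomposition, and place a multiway stick breaking shrinkage prior on its margins. One motivation for their Bayesian tensor response regression (BTRR) is that voxel by voxel analysis can be unreliable on smoothed images. Yet smoothing also correlates the errors, which BTRR models as independent across voxels. Since the method is fitted separately to each region of interest, a basic question is what it reports for a region containing only smoothed noise.

Existing theory for Bayesian tensor regression gives consistency and convergence rates under a correctly specified error distribution (Suzuki, 2015; Guhaniyogi et al., 2017; Guhaniyogi and Spencer, 2021; Naji et al., 2026). Separable error covariances can be built into the likelihood (Li and Zhang, 2017; Llosa-Vite and Maitra, 2023), but this does not reveal the cost of omitting them. Misspecified spatial correlation is known to inflate false positives in cluster inference (Eklund et al., 2016). A common correction raises the likelihood to a fractional power (Grünwald and van Ommen, 2017). In imaging, the power has been chosen from the effective degrees of freedom per voxel (Groves et al., 2011), which are of order $h^{-D}$ for a kernel of width $h$.

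The closest mathematical results concern mismatched estimation of a rank one matrix (Barbier et al., 2022; Guionnet et al., 2025). They give exact limits when the assumed signal strength is fixed and the noise is rotationally invariant or has independent entries. To our knowledge, no earlier result covers spatially correlated tensor noise with a hierarchical shrinkage prior.

This article makes three contributions. First, it identifies the variance inflation, or equivalently the likelihood power, that removes spurious components. For moving averages the critical inflation is exactly $h^{D-1}$, one power of $h$ less than a count of degrees of freedom suggests. Second, it gives the order of the spurious component when no correction is made. Third, it shows that the false positive rate of voxelwise credible intervals passes from 0 to 1 as the smoothing widens, although the law of the data at each single voxel never changes.

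The proofs adapt several familiar tools. We combine Stein's (1981) identity with an integration by parts in the global scale of the prior. The marginal likelihood is bounded below by a variational argument and by the second moment method of spin glass theory (Talagrand, 2011). These bounds use the fact, observed for the Bayesian lasso by Bhattacharya et al. (2016), that a spike in a Laplace vector of length $p$ costs only $e^{-O(\sqrt p)}$ in prior mass. The upper bound splits dependent data into independent sublattices, as in Janson (2004), and then applies Finner's (1992) inequality to the prior.

Section 2 describes the model and the prior, Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

## 2. Framework & Model

### 2.1. Basic notation

Images are tensors with $D\ge2$ modes, each of length $p$, and voxels are indexed by $\boldsymbol v=(v_1,\dots,v_D)$. The entrywise inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_{op}$ is the operator norm. A tensor has rank at most $R$ if it is a sum of $R$ outer products $\gamma_1\circ\cdots\circ\gamma_D$.

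### 2.2. Model framework

With one scalar predictor, the fitted model is

$$Y_t=\Gamma x_t+E_t,\qquad t=1,\dots,T. \tag{2.1}$$

It takes the error series at different voxels to be independent $N(0,\sigma^2\Omega)$ vectors. Here $\Omega$ is a known AR(1) correlation matrix and $\sigma^2>0$ is fixed by the analyst.

The data are in fact centered Gaussian, with

$$\Gamma=0,\qquad \operatorname{cov}(E_{t,\boldsymbol v},E_{t',\boldsymbol v'})=\Omega_{tt'}\prod_{j=1}^D\rho(v_j-v_j'). \tag{2.2}$$

We assume that $\rho$ is a nonnegative, summable correlation function on $\mathbb Z$, and define its *width* by

$$\Lambda=\sum_{k\in\mathbb Z}\rho(k)\ge1 .$$

White noise has $\Lambda=1$. Smoothing it along each axis with nonnegative weights $k_i$, and rescaling to unit variance, gives $\Lambda=(\sum k_i)^2/\sum k_i^2$. The *moving average* of integer width $h$ has $\rho(k)=(1-|k|/h)_+$ and $\Lambda=h$.

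When $\sigma^2=1$, the fitted model is correct at every single voxel. Other values of $\sigma^2$ amount to raising that likelihood to the power $1/\sigma^2$.

### 2.3. Multiway stick breaking shrinkage prior

The prior $\Pi$ sets $\Gamma=\sum_{r=1}^R\gamma_1^{(r)}\circ\cdots\circ\gamma_D^{(r)}$, where

$$\gamma^{(r)}_{j,i}\sim N(0,\phi_r\tau w_{jr,i}),\quad w_{jr,i}\sim Exp(\lambda_{jr}^2/2),\quad \lambda_{jr}\sim Ga(a_\lambda,b_\lambda),\quad \tau\sim IG(a_\tau,b_\tau).$$

The weights are $\phi_r=\xi_r\prod_{l<r}(1-\xi_l)$, with $\xi_1,\dots,\xi_{R-1}$ independent $Beta(1,\alpha)$ and $\xi_R=1$. The parameter $\alpha$ is uniform on a finite set of positive numbers.

## 3. Posterior behavior under smoothed noise

### 3.1. Notations

Let $n=x'\Omega^{-1}x$, which is of order $T$ under the design condition of Guhaniyogi and Spencer (2021). Throughout, $p\to\infty$ and $1\le n\le p^D$, while $D$, $R$, $\rho$, $\sigma^2$ and the hyperparameters stay fixed.

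Let $\hat\Gamma$ be the posterior mean, and define the *spurious energy*

$$\mathcal E_p=\frac np\,E\|\hat\Gamma\|^2 .$$

An unpenalized rank one fit to white noise has squared norm of order $p/n$. Thus $\mathcal E_p\to0$ means that the prior removes this fitted noise, while $\liminf\mathcal E_p>0$ means that a fixed proportion survives.

Fix $\beta\in(0,1)$ and let $\pi_{\boldsymbol v}=\Pi(\Gamma_{\boldsymbol v}>0\mid Y)$. A voxel is *flagged* if its equal tailed $1-\beta$ credible interval excludes zero, that is, if $|2\pi_{\boldsymbol v}-1|>1-\beta$. Let $\mathcal F_p$ be the expected fraction of flagged voxels. For voxelwise $z$-tests, the corresponding fraction is $\beta$ for every $\rho$.

### 3.2. Main results

**Theorem 3.1.** *Define*

$$\sigma_*^2=\min\Big\{eD\Lambda^{D-1},\ \inf_{l\in\mathbb N}\,l^{D-1}\Big(\sum_{k\in\mathbb Z}\rho(lk)\Big)^D\Big\}.$$

*(a) If $\sigma^2<\Lambda^{D-1}$, then $\liminf\mathcal E_p>0$.*

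*(b) If $\sigma^2>\sigma_*^2$, then $(n/p)\,E\int\|\Gamma\|^2\,d\Pi(\Gamma\mid Y)\to0$. Moreover, $\mathcal E_p\to0$ and $\mathcal F_p\to0$.*

*In particular, for the moving average of width $h$, the transition occurs exactly at $\sigma^2=h^{D-1}$.*

**Remark:** For a $3\times3\times3$ moving average, the critical inflation is 9 rather than 27. For every kernel, the theorem locates the transition within a factor $eD$, and the bound is often much tighter. For example, take $D=3$ and the Gaussian correlation $\rho(k)=\exp(-\pi k^2/h^2)$ with integer $h$. Then $\Lambda\ge h$, and the choice $l=h$ gives $\sigma_*^2\le1.29h^2$.

The exponent $D-1$ reflects the structure of the prior. At negligible cost, $D-1$ margins can each concentrate on a short interval. The noise aggregated over those intervals has variance close to $\Lambda^{D-1}$, and the last margin fits it. A further factor $\Lambda$ would require that margin to be smooth along its whole length, which is expensive under an exchangeable prior.

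The next theorem measures the effect when no correction is made.

**Theorem 3.2.** *Let $\sigma^2=1$. There are constants $c,C>0$, depending only on $D$ and $R$, such that the following hold.*

*(a) If $D\ge3$, then*

$$c(\Lambda^{D-1}-1)\le\liminf\mathcal E_p\le\limsup\mathcal E_p\le C(\Lambda^{D-1}-1).$$

*If $D=2$, the same holds with the lower bound replaced by $c(\Lambda-1)^2/\Lambda$.*

*(b) Suppose that every local scale $w_{jr,i}$ is replaced by its conditional mean $2/\lambda_{jr}^2$. Then $\limsup\mathcal E_p\le C(\Lambda-1)^2$ whenever $\Lambda\le3/2$.*

**Remark:** The spurious energy therefore vanishes if and only if the noise is white. For $D\ge3$ and weak correlation, it is linear in $\Lambda-1$ with local scales and at most quadratic without them. The parameters introduced to promote sparsity make the posterior more sensitive to correlated noise.

**Theorem 3.3.** *Let $\sigma^2=1$, and let the noise be a moving average of width $h$. For every $\beta\in(0,1)$,*

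$$\lim_{p\to\infty}\mathcal F_p=0\ \text{ if }h=1,\qquad\text{while}\qquad\lim_{h\to\infty}\liminf_{p\to\infty}\mathcal F_p=1 .$$

**Remark:** Consistency in $L_2$ gives no warning of this failure. If $n/p\to\infty$, then (A.9) below shows that the posterior concentrates at zero for each fixed $h$. For large $h$, it nevertheless settles on one small noise pattern and is confident of that pattern's sign at almost every voxel. The conclusion is the same throughout the range $1\le n\le p^D$.

## 4. Conclusion

Under white noise, BTRR removes fitted noise from the posterior mean and flags almost no null voxels. This article shows that the first property fails under any positive spatial correlation of the form (2.2), and that the second is reversed by wide moving averages. Inflating the error variance restores both. For moving averages, the critical factor for the posterior mean is $h^{D-1}$.

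The analysis concerns inactive regions and a fixed $\sigma^2$. It does not determine the exact threshold for every kernel, or the exact order of $\mathcal E_p$ as $\Lambda\downarrow1$ when $D=2$. The proof of Theorem 3.3 uses the roughness of moving averages and does not cover Gaussian kernels.

## Appendix

Put $G_{\boldsymbol v}=x'\Omega^{-1}Y_{\cdot,\boldsymbol v}/(\sigma\sqrt n)$ and $\Theta=\sqrt n\,\Gamma/\sigma$. Then

$$G\sim N(0,\mathbf C),\qquad \mathbf C=\sigma^{-2}\Sigma^{\otimes D},\qquad \Sigma=(\rho(i-i'))_{i,i'\le p}.$$

The matrix $\Sigma$ has trace $p$, and its operator norm on every $\ell_q$ is at most $\Lambda$. The posterior is $e^{\ell}d\Pi/m$, where

$$\ell(\Theta)=\langle G,\Theta\rangle-\tfrac12\|\Theta\|^2,\qquad m=\int e^\ell d\Pi .$$

Write $\mathsf P$ for posterior expectation, $\hat\Theta=\mathsf P\Theta$, and $\mathbb E$ for expectation over both the data and a posterior draw. Thus $\mathcal E_p=\sigma^2\mathbb E\|\hat\Theta\|^2/p$.

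Constants $c,C$ depend only on $D$ and $R$. Inequalities are asserted for all large $p$, and $o(p)$ terms may depend on all fixed quantities. Finally, let

$$|X|_R=\sup\{\langle X,\Theta\rangle:\ \operatorname{rank}\Theta\le R,\ \|\Theta\|\le1\}.$$

**Lemma A.1.** *Let $X\sim N(0,\Sigma_1\otimes\cdots\otimes\Sigma_d)$ with $d\le D$, and put $B=\max_j\operatorname{tr}(\Sigma_j)\prod_{i\ne j}\|\Sigma_i\|_{op}$. Then $E|X|_R^4\le CB^2$ and $\operatorname{var}|X|_R\le\prod_i\|\Sigma_i\|_{op}$.*

*Proof.* A tensor of rank at most $R$ lies in a product of subspaces of dimension at most $R$. Expanding it in a product basis gives $|X|_R\le R^{d/2}|X|_1$.

Write $|X|_1=\sup\langle Z,x_1\circ\cdots\circ x_d\rangle$, where $Z$ is standard Gaussian and $x_j$ ranges over the image of the unit ball under $\Sigma_j^{1/2}$. Telescoping gives

$$\|x_1\circ\cdots\circ x_d-x_1'\circ\cdots\circ x_d'\|^2\le d\sum_j\|x_j-x_j'\|^2\prod_{i\ne j}\|\Sigma_i\|_{op}.$$

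The Sudakov–Fernique inequality yields $E|X|_1\le d^{3/2}\sqrt B$. As a function of $Z$, $|X|_R$ has squared Lipschitz constant at most $\prod_i\|\Sigma_i\|_{op}\le B$. Gaussian concentration and the Poincaré inequality finish the proof. □

We next bound the marginal likelihood from below. Integrating out the local scales gives

$$\Theta=p^{-(D-1)/2}\sum_r c_r\,\zeta_1^{(r)}\circ\cdots\circ\zeta_D^{(r)},\qquad c_r=\frac{L^D(\phi_r\tau)^{D/2}}{\sigma\prod_j\lambda_{jr}},$$

where $L=(np^{D-1})^{1/(2D)}$, so that $1\le L=o(p)$. The coordinates of the $\zeta$'s are independent of each other and of $(c_r)$. They are standard Laplace, with second moment 2 and fourth moment 24.

For fixed nonempty open intervals $I_r\subset(0,\infty)$,

$$\log\Pi(H)\ge-o(p),\qquad H=\{c_r\in I_r\text{ for all }r\}. \tag{A.1}$$

Indeed, require $\tau\in[1,2]$, $\min_r\phi_r\ge1/(2R)$, and $\lambda_{jr}\in[L,2L]$ for $j<D$. Then $c_r\in I_r$ holds for $\lambda_{Dr}/L$ in an interval that has length bounded below and lies in a fixed compact subset of $(0,\infty)$. These requirements have probability $e^{-O(L)}$.

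We will repeatedly use the variational inequality

$$\log\int e^f d\Pi\ge\int f\,d\nu-KL(\nu\|\Pi). \tag{A.2}$$

Conditioning on $H$ contributes $o(p)$ to the divergence. Shifting one Laplace coordinate by $u$ contributes $|u|+e^{-|u|}-1\le\min(|u|,u^2/2)$.

**Lemma A.2.** *Let $\Phi=\liminf p^{-1}E\log m$ and $\chi=\Lambda^{D-1}/\sigma^2$.*

*(i) Uniformly in the data, $\log m\ge-o(p)$.*

*(ii) If $\chi>1$, then $\Phi\ge(\chi-1)^2/(200\chi)$.*

*(iii) If $D\ge3$, $\sigma^2=1$ and $\Lambda\le2$, then $\Phi\ge c(\Lambda-1)$.*

*Proof.* For (i), take $\nu=\Pi(\cdot\mid H)$ with $I_r=(0,\delta)$. Then $E_\nu\Theta=0$ and $E_\nu\|\Theta\|^2\le C\delta^2p$. Apply (A.2) and let $\delta\downarrow0$.

For (ii) and (iii), fix $1\le d<D$ and $t,\epsilon>0$. Let $b$ be the unit vector proportional to the indicator of $\{1,\dots,k\}$. Then $q=b'\Sigma b$ increases to $\Lambda$ as $k\to\infty$. Contract $G$ with $b$ in its last $D-d$ modes, obtaining $g\sim N(0,\sigma^{-2}q^{D-d}\Sigma^{\otimes d})$. With $\theta=tp^{-(d-1)/2}\zeta^{(1)}_1\circ\cdots\circ\zeta^{(1)}_d$, we claim that

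$$\log m\ge\log\int\exp\Big\{\langle g,\theta\rangle-\frac{1+\epsilon}2\|\theta\|^2\Big\}d\Pi-\epsilon p. \tag{A.3}$$

To prove this, hold $\zeta_1^{(1)},\dots,\zeta_d^{(1)}$ fixed and apply (A.2) to the other variables. Form $\nu$ by conditioning on $H$ with $I_r=(\delta,\delta+\delta^2)$, and by shifting $\zeta_j^{(1)}$ by $s\sqrt p\,b$ for each $j>d$. Here $s$ solves $s^{D-d}E_\nu c_1=t$. The divergence is $o(p)$, and

$$E_\nu\langle G,\Theta\rangle=\langle g,\theta\rangle,\qquad E_\nu\|\Theta\|^2\le(1+\delta)^2(1+2/s^2)^{D-d}\|\theta\|^2+C\delta^2p .$$

Since $s\to\infty$ as $\delta\downarrow0$, a small $\delta$ gives (A.3) after integrating over the fixed margins.

*(ii).* Take $d=1$, so that the integral in (A.3) factors over coordinates. By symmetry, Jensen's inequality and $\log\cosh y\ge y^2/2-y^4/12$, the logarithm of the $i$th factor is at least

$$t^2g_i^2-2t^4g_i^4-(1+\epsilon)t^2 .$$

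Letting $\epsilon\downarrow0$ and $k\to\infty$ gives $\Phi\ge t^2(\chi-1)-6t^4\chi^2$. Optimizing over $t$ gives $\Phi\ge(\chi-1)^2/(24\chi^2)$, which suffices for $\chi\le8$.

For $\chi\ge8$, take $t=1$ and apply (A.2) to each factor with the shift $g_i/2$. This gives $\Phi\ge\chi/4-1\ge\chi/8$.

*(iii).* Take $d=2$ and $t^2=2^{-D}/50$. The set

$$\mathcal A=\{\zeta:\ \|\zeta\|_4^4\le25p,\ \ \|\zeta\|^2\le(2+\epsilon)p,\ \ \langle\zeta,\Sigma\zeta\rangle\ge(2-\epsilon)p\}$$

has prior probability tending to 1, by Chebyshev's inequality. Let $V(\theta)=\operatorname{var}\langle g,\theta\rangle$ and $Z=\int_{\mathcal A^2}e^{\langle g,\theta\rangle-V(\theta)/2}d\Pi$. Then $EZ\to1$ and

$$EZ^2=E\big[1_{\mathcal A^4}\exp(q^{D-2}t^2X_1X_2/p)\big],\qquad X_j=\langle\zeta_j,\Sigma\tilde\zeta_j\rangle,$$

where the four margins are independent.

Keep only the fourth moment constraints, and condition on everything except the signs of the coordinates of $\zeta_1$ and $\zeta_2$. Then $X_1,X_2$ are independent Rademacher sums, with variances at most $\Lambda^2\|\zeta_j\|_4^2\|\tilde\zeta_j\|_4^2\le100p$. Since $100q^{D-2}t^2\le1/2$, the sub-Gaussian bound gives $EZ^2\le(1-1/4)^{-1/2}$.

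By the Paley–Zygmund inequality, $Z\ge1/3$ with probability bounded below. The Poincaré inequality gives $\operatorname{var}\log Z\le\sup_{\mathcal A^2}V=O(p)$. Hence $E\log Z\ge-O(\sqrt p)$, and (A.3) yields

$$\Phi\ge\tfrac12t^2\{q^{D-2}(2-\epsilon)^2-(1+\epsilon)(2+\epsilon)^2\}-\epsilon .$$

Letting $\epsilon\downarrow0$ and $k\to\infty$ gives $\Phi\ge2t^2(\Lambda^{D-2}-1)$. □

The following lemma connects the marginal likelihood to the posterior mean.

**Lemma A.3.** *Let $Q(\Theta)=\langle\Theta,(\mathbf C-I)\Theta\rangle$. Then*

$$\log m\le\mathsf P\ell,\qquad \mathsf Pe^{\|\Theta\|^2/4}\le e^{|G|_R^2}/m, \tag{A.4}$$

$$\mathbb E\langle G,\Theta\rangle=\mathbb E\langle\Theta-\hat\Theta,\mathbf C(\Theta-\hat\Theta)\rangle, \tag{A.5}$$

$$\mathbb E\langle\hat\Theta,\mathbf C\hat\Theta\rangle=\mathbb EQ+\tfrac2D\big(b_\tau\mathbb E\tau^{-1}-a_\tau\big). \tag{A.6}$$

*Moreover, every nonnegative or $\mathbb E$-integrable function $F$ of the parameters satisfies*

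$$\mathbb EF\le\tfrac12\mathbb EQ-E\log m+\log\int e^Fd\Pi . \tag{A.7}$$

*Proof.* The difference $\mathsf P\ell-\log m$ is the divergence of the posterior from the prior, and $\ell\le|G|_R^2-\|\Theta\|^2/4$. This proves (A.4). Together with Lemma A.2(i), it shows that posterior moments of $\Theta$ grow at most polynomially in $G$.

The Jacobian of $G\mapsto\hat\Theta$ is the posterior covariance, so Stein's identity gives (A.5).

With the other variables fixed, $\Theta$ is proportional to $\tau^{D/2}$. The function $\tau^{-a_\tau}e^{-b_\tau/\tau}e^\ell$ vanishes at $0$ and $\infty$. Integrating its derivative in $\tau$, and then integrating over the other variables, gives

$$\tfrac D2\,\mathsf P\big(\|\Theta\|^2-\langle G,\Theta\rangle\big)=b_\tau\mathsf P\tau^{-1}-a_\tau .$$

Combining this with (A.5) proves (A.6).

For fixed $\Theta$ we have $Ee^{\ell(\Theta)}=e^{Q(\Theta)/2}$. Therefore $\mathbb E[me^{F-Q/2}]=\int e^Fd\Pi$, and Jensen's inequality gives (A.7). □

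### Proof of Theorem 3.1

*(a).* Use (A.6), then (A.7) with $F=0$, and the bound $\|\mathbf C\|_{op}\le\Lambda^D/\sigma^2$. These give

$$\liminf\mathcal E_p\ge2\sigma^4\Lambda^{-D}\Phi . \tag{A.8}$$

The right side is positive by Lemma A.2(ii).

*(b).* Consider a random subset of $\{1,\dots,p\}$, with diagonal indicator matrix $J$, such that

$$EJ=tI,\qquad E(J\Sigma J)\preceq t\mu I .$$

A uniformly chosen residue class modulo $l$ has $t=1/l$ and $\mu=\sum_k\rho(lk)$. Independent selection with probability $t$ has $\mu=1+t(\Lambda-1)$. In the latter case, take $t=1$ if $\Lambda\le D$ and $t=(D-1)/(\Lambda-1)$ otherwise, which gives $t^{1-D}\mu^D\le eD\Lambda^{D-1}$. Since $\sigma^2>\sigma_*^2$, one of these constructions has

$$u:=t^{1-D}\mu^D/\sigma^2<1 .$$

Let $S=(S_1,\dots,S_D)$ consist of independent copies of that subset, and write $P(S)$ for its probability. Let $\Theta_S$ agree with $\Theta$ on $S_1\times\cdots\times S_D$ and vanish elsewhere. Put

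$$f_S=t^{1-D}\langle G,\Theta_S\rangle-\tfrac12t^{2-2D}\langle\Theta_S,\mathbf C\Theta_S\rangle .$$

For fixed $S$ and $\Theta$, we have $Ee^{f_S}=1$. Also,

$$\frac1t\sum_SP(S)f_S\ge\langle G,\Theta\rangle-\frac u2\|\Theta\|^2=:\ell_u(\Theta).$$

Finner's inequality states that, under a product probability measure, $\int\prod_SF_S^{a_S}\le\prod_S(\int F_S)^{a_S}$ for $F_S\ge0$ and $a_S\ge0$. It requires that, for each coordinate, the exponents of the functions depending on that coordinate sum to at most 1.

Given $\boldsymbol c=(c_r)$, the $Dp$ blocks $(\zeta_{j,i}^{(r)})_{r\le R}$ are independent, and $f_S$ involves only blocks with $i\in S_j$. We may therefore take $a_S=P(S)/t$. For $m_u(\boldsymbol c)=\int e^{\ell_u}d\Pi(\cdot\mid\boldsymbol c)$, this gives

$$m_u(\boldsymbol c)^t\le\prod_S\Big(\int e^{f_S}d\Pi(\cdot\mid\boldsymbol c)\Big)^{P(S)}\le\sum_SP(S)\int e^{f_S}d\Pi(\cdot\mid\boldsymbol c).$$

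Hence $Em_u(\boldsymbol c)^t\le1$ for every $\boldsymbol c$.

It remains to integrate over $\boldsymbol c$. The vector $X=(\log(\sigma c_r/L^D))_r$ has a law that does not depend on $p$. Its coordinates are linear combinations of logarithms of gamma and beta variables, so $Ee^{\delta\|X\|_1}<\infty$ for some $\delta>0$. Round $X$ upward to $k/p$ with $k\in\mathbb Z^R$, and call the resulting scales $\boldsymbol c^k$. The cell with index $k$ has probability $\omega_k\le e^{O(1)-\delta\|k\|_1/p}$.

The density of $c_r\zeta_1^{(r)}$ is at most $e$ times that of its rounded version. Thus

$$m_u:=\int e^{\ell_u}d\Pi\le e^R\sum_k\omega_km_u(\boldsymbol c^k),\qquad Em_u^t\le e^R\sum_k\omega_k^t=O(p^R).$$

It follows that $E\log m_u\le O(\log p)$. Since $m_u/m=\mathsf Pe^{(1-u)\|\Theta\|^2/2}$, Jensen's inequality and Lemma A.2(i) give $\mathbb E\|\Theta\|^2=o(p)$. This proves the first two assertions of (b).

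For the last, let $G_i$ and $\Theta_i$ denote the slices with $v_1=i$. The prior is invariant under changing the sign of $\Theta_i$. For $\boldsymbol v$ in that slice, therefore,

$$2\pi_{\boldsymbol v}-1=\mathsf P\big[\operatorname{sign}(\Theta_{\boldsymbol v})\tanh\langle G_i,\Theta_i\rangle\big].$$

Changing the signs of slices preserves rank, so $\sum_i|\langle G_i,\Theta_i\rangle|\le|G|_R\|\Theta\|$. Lemma A.1 now gives

$$(1-\beta)\mathcal F_p\le p^{-1}\mathbb E\big(|G|_R\|\Theta\|\big)\to0 .$$

For the moving average, the choice $l=h$ gives $\sigma_*^2\le h^{D-1}=\Lambda^{D-1}$, so (a) and (b) meet. □

### Proof of Theorem 3.2

Put $M=\Lambda^{D-1}p$. By (A.4) and Lemmas A.1 and A.2(i),

$$\mathbb E\|\Theta\|^2\le CM,\qquad\mathbb E\|\Theta\|^4\le CM^2,\qquad\mathbb E\langle G,\Theta\rangle\le CM. \tag{A.9}$$

*Upper bounds.* For $\Lambda\ge3/2$, the upper bound in (a) follows from (A.9). For $\Lambda\le3/2$, we have $\Sigma\succeq I/2$ and $\|\mathbf C-I\|_{op}\le C(\Lambda-1)$. Applying (A.7) to $F=b_\tau/(2\tau)$ gives $b_\tau\mathbb E\tau^{-1}\le\mathbb EQ+o(p)$. Hence (A.6) yields

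$$2^{-D}\mathbb E\|\hat\Theta\|^2\le(1+2/D)\,\mathbb EQ+o(p). \tag{A.10}$$

By (A.9), $\mathbb EQ\le C(\Lambda-1)p$. This completes the upper bound in (a).

In (b), the coordinates of the $\zeta$'s are $N(0,2)$. The proofs of Lemma A.2(i), Lemma A.3, (A.9) and (A.10) are unchanged. The prior is now invariant under a separate rotation of each mode.

As a function of Haar distributed $(O_1,\dots,O_D)\in SO(p)^D$, the quantity $Q((O_1\otimes\cdots\otimes O_D)\Theta)$ has mean zero, because $\operatorname{tr}\Sigma=p$. Its Lipschitz constant in the Hilbert–Schmidt metric is at most $C(\Lambda-1)\|\Theta\|^2$. A centered $K$-Lipschitz function $f$ on $SO(p)^D$ satisfies $Ee^f\le e^{CK^2/p}$ (Meckes, 2019, Chapter 5). Thus $\int e^Fd\Pi\le1$ for

$$F=Q-C(\Lambda-1)^2\|\Theta\|^4/p .$$

Now (A.7) and (A.9) give $\mathbb EQ\le C(\Lambda-1)^2p+o(p)$, and (A.10) proves (b).

*Lower bounds.* For $\Lambda$ below any constant $\Lambda_0(D,R)$, these follow from (A.8) and Lemma A.2(ii)–(iii). Suppose therefore that $\Lambda\ge\Lambda_0\ge2$.

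For $0<\epsilon<1$, let $P_1,P_2,P_3$ be the spectral projectors of $\Sigma$ for the intervals $[\epsilon\Lambda,\Lambda]$, $[\epsilon,\epsilon\Lambda)$ and $[0,\epsilon)$. Let $\mathbf U$ be the sum of $P_1^{\otimes D}$ and the $D$ products obtained from it by replacing one factor with $P_2$. Then $\mathbf U$ is a projector, and

$$\mathbf C\succeq\epsilon^D\Lambda^{D-1}\mathbf U,\qquad\operatorname{rank}(\mathbf U\Theta)\le(D+1)R .$$

Each remaining product contains a factor $P_3$ or two factors $P_2$. Lemma A.1 therefore gives $E|G-\mathbf UG|_R^2\le C\epsilon M$. By Lemma A.2(ii), (A.4) and the Cauchy–Schwarz inequality,

$$cM\le\mathbb E\langle G,\Theta\rangle\le C\sqrt\epsilon\,M+C\big(M\,\mathbb E\|\mathbf U\Theta\|^2\big)^{1/2}.$$

A small $\epsilon=\epsilon(D,R)$ thus gives $\mathbb E\|\mathbf U\Theta\|^2\ge cM$. On the other hand, (A.5) and (A.9) give

$$\mathbb E\|\mathbf U(\Theta-\hat\Theta)\|^2\le CM\epsilon^{-D}\Lambda^{1-D}.$$

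If $\Lambda_0$ is large enough, subtraction gives $\mathbb E\|\hat\Theta\|^2\ge\mathbb E\|\mathbf U\hat\Theta\|^2\ge cM/2$. □

### Proof of Theorem 3.3 for white noise

Let $\theta=\Theta_1$ and $g=G_1$ be the first slices. Let $\mu$ be the posterior law of $\theta$ given only the other slices of the data. It is symmetric, and it is independent of $g\sim N(0,I)$. The full posterior of $\theta$ is $e^{\langle g,\theta\rangle-\|\theta\|^2/2}d\mu/z(g)$, where $z(g)$ is the normalizing constant.

By exchangeability, (A.9) and Theorem 3.2, we have $\mathbb E\|\theta\|^2\le C$ and $E\|\mathsf P\theta\|^2\to0$. By Markov's inequality, it suffices to prove the following claim for deterministic sequences of symmetric laws $\mu$:

*If $E_g\mathsf P\|\theta\|^2\le B$ and $E_g\|\mathsf P\theta\|^2\to0$, then $E_g|\mathsf Ps|\to0$, where $s(\theta)$ is the sign of one coordinate.*

Fix $K\ge2\sqrt B$. Let $\mu_K$ be $\mu$ conditioned on $\|\theta\|\le K$, and define $z_K(g)$ from $\mu_K$ in the same way. Then $Ez_K=1$, and symmetry gives $z_K\ge e^{-K^2/2}$.

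Since $\nabla\log z=\mathsf P\theta$, the Poincaré inequality gives $\operatorname{var}\log z\to0$. For $\|y\|\le K$, a Gaussian change of measure gives

$$E|\log z(g+y)-E\log z|\le e^{K^2/2}(\operatorname{var}\log z)^{1/2}.$$

Now $\mathsf P\cosh\langle\theta,y\rangle=\{z(g+y)+z(g-y)\}/\{2z(g)\}$. Hence $E\log\mathsf P\cosh\langle\theta,y\rangle\to0$, uniformly over $\|y\|\le K$.

With probability at least $1/4$, the posterior gives mass at least $1/2$ to $\{\|\theta\|\le K\}$ and also $z_K\le4$. On that event, symmetry gives

$$\mathsf P\cosh\langle\theta,y\rangle\ge1+\tfrac1{16}e^{-K^2/2}\int\langle\theta,y\rangle^2d\mu_K .$$

The last integral therefore tends to zero uniformly in $y$. Consequently $\iint\langle\theta,\theta'\rangle^2d\mu_Kd\mu_K\to0$.

Let $N=\int s(\theta)e^{\langle g,\theta\rangle-\|\theta\|^2/2}d\mu_K$. Because $\int s\,d\mu_K=0$,

$$EN^2=\iint s(\theta)s(\theta')\big(e^{\langle\theta,\theta'\rangle}-1\big)d\mu_Kd\mu_K\to0 .$$

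Finally, $E|\mathsf Ps|\le e^{K^2/2}E|N|+B/K^2$. Letting $p\to\infty$ and then $K\to\infty$ proves the claim. By exchangeability of the voxels, $\mathcal F_p\to0$. □

### Proof of Theorem 3.3 for wide moving averages

Here $M=h^{D-1}p$. Write $o_*(1)$ for a quantity whose absolute value has $\lim_h\limsup_p$ equal to zero, and $o_*(M)=M\,o_*(1)$. "With high probability" refers to $p\to\infty$ with $h$ fixed. By Lemma A.1, $|G|_R^2\le CM$ with high probability.

**Step 1: posterior draws nearly maximize the likelihood.** The supremum of $\ell$ over tensors of rank at most $R$ is $|G|_R^2/2$. Put $\Delta=|G|_R^2/2-\ell(\Theta)\ge0$. We show that

$$\mathbb E\Delta=o_*(M). \tag{A.11}$$

Fix $\epsilon>0$. A bounded set of tensors of rank at most $R$ in $(\mathbb R^R)^{\otimes D}$ contains a finite $\epsilon$-net of itself. Apply this in a product of subspaces containing a near maximizer of $\ell$. When $|G|_R^2\le CM$, we obtain

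$$\Theta^*=\sqrt M\sum_ru_1^{(r)}\circ\cdots\circ u_D^{(r)},\qquad\|u_j^{(r)}\|\le K,\qquad\ell(\Theta^*)\ge\tfrac12|G|_R^2-C\epsilon M,$$

where $K$ depends only on $\epsilon$, $D$ and $R$.

In (A.2), condition on $H$ with $I_r=(1,1+1/h)$, and shift $\zeta_j^{(r)}$ by $s_r\sqrt p\,u_j^{(r)}$, where $s_r^DE_\nu c_r=h^{(D-1)/2}$. Then $E_\nu\Theta=\Theta^*$. Since $s_r\to\infty$ with $h$, we have $E_\nu\|\Theta-\Theta^*\|^2=o_*(M)$. Since $s_r\le\sqrt h$, the divergence is at most $DRK\sqrt h\,p+o(p)=o_*(M)$. Thus $\log m\ge\ell(\Theta^*)-o_*(M)$.

On the exceptional event, use Lemma A.2(i) and the fourth moment bound of Lemma A.1. Then (A.4) gives (A.11), because $\epsilon$ is arbitrary.

We record two consequences. First, the vector $g$ in the proof of Lemma A.2, with $d=1$ and $q\ge h/2$, gives $|G|_R^2\ge\|g\|^2\ge cM$ with high probability. Since $2\Delta\ge(|G|_R-\|\Theta\|)^2$, a smaller $c$ satisfies

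$$\Pr(\|\Theta\|^2\le cM)=o_*(1). \tag{A.12}$$

Second, let $W_j$ be the span of the $R$ outer products obtained by omitting the $j$th margin from each component of $\Theta$. Let $\Theta^j$ be the projection of $G$ on the subspace $\mathbb R^p\otimes W_j$, with $\mathbb R^p$ in mode $j$. This subspace contains $\Theta$ and consists of tensors of rank at most $R$. Hence $\|\Theta-\Theta^j\|^2=2\{\ell(\Theta^j)-\ell(\Theta)\}\le2\Delta$, and

$$\mathbb E\|\Theta-\Theta^j\|^2=o_*(M). \tag{A.13}$$

**Step 2: the posterior concentrates on one pattern.** Fix $0<\epsilon<1$ and take $h\ge\epsilon^{-1/2}$. Let $P$ project on the eigenvalues of $\Sigma$ that are at least $\epsilon h$, and put $\mathbf P=P^{\otimes D}$.

Let $B$ be the projector that averages over consecutive blocks of length $l=\lceil\sqrt\epsilon h\rceil$. Then $\operatorname{tr}((I-B)\Sigma)\le pl/h$. By Ky Fan's principle, the eigenvalues of $\Sigma$ after the largest $\lceil p/l\rceil$ have sum at most $pl/h$. It follows that

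$$\operatorname{tr}((I-P)\Sigma)\le\epsilon h\lceil p/l\rceil+pl/h\le C\sqrt\epsilon\,p .$$

Lemma A.1 now gives, both in expectation and with high probability,

$$|G-\mathbf PG|_R^2\le C\sqrt\epsilon\,M. \tag{A.14}$$

Because $\mathbf P\Theta$ has rank at most $R$, comparing $\ell(\Theta)$ with $\ell(\mathbf P\Theta)$ gives

$$\tfrac12\|\Theta-\mathbf P\Theta\|^2\le\Delta+|G-\mathbf PG|_R\|\Theta\| .$$

Also $\mathbf C\succeq(\epsilon h)^D\mathbf P$. Therefore (A.5), (A.9) and (A.11) yield

$$\mathbb E\|\Theta-\hat\Theta\|^2\le CM(\epsilon h)^{-D}+C\epsilon^{1/4}M+o_*(M).$$

As $\epsilon$ is arbitrary,

$$\mathbb E\|\Theta-\hat\Theta\|^2=o_*(M). \tag{A.15}$$

**Step 3: contractions of the noise have few small coordinates.** Let $G_{(j)}w\in\mathbb R^p$ be the contraction of $G$ with a $(D-1)$-way tensor $w$ over all modes except $j$.

*Claim. Given $\delta,\eta\in(0,1)$, there is $\kappa>0$ such that the following holds with high probability for each large $h$. If $w$ has rank at most $R$, $\|w\|\le1$ and $\|G_{(j)}w\|\ge\delta\sqrt M$, then fewer than $\eta p$ coordinates of $G_{(j)}w$ have modulus at most $\kappa\sqrt{M/p}$.*

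Define $A:\mathbb R^{p+h-1}\to\mathbb R^p$ by $(Ay)_i=h^{-1/2}\sum_{k=0}^{h-1}y_{i+k}$, so that $AA'=\Sigma$. For a standard Gaussian matrix $Z$, we can write

$$\sqrt{p/M}\,G_{(j)}w=AZx,\qquad x=h^{-(D-1)/2}(A')^{\otimes(D-1)}w .$$

By (A.14), with high probability every $w$ of rank at most $R$ and norm at most 1 satisfies

$$\|G_{(j)}w\|\le C\sqrt M\big(\|P^{\otimes(D-1)}w\|+\epsilon^{1/4}\big).$$

Moreover, $\|x\|^2\ge\epsilon^{D-1}\|P^{\otimes(D-1)}w\|^2$. Choosing $\epsilon$ small in terms of $\delta$, we may restrict attention to the set $\mathcal X$ of such $x$ with $\|x\|\ge r_0$, where $r_0=r_0(\delta)>0$. For a standard Gaussian vector $\tilde g$, Lemma A.1 gives, with high probability,

$$\sup_{x\in\mathcal X}|\langle\tilde g,x\rangle|\le C\sqrt{p/h}. \tag{A.16}$$

Let $\mathcal B_\kappa$ be the set of $y$ for which $|(Ay)_i|\le\kappa$ at $\eta p$ or more indices. We show that a standard Gaussian vector $g$ is far from this set when $\kappa$ is small. Put

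$$J=\lceil2/\eta\rceil,\qquad a=1/(4J^2),\qquad l=\lceil h/K\rceil,\qquad\kappa_0=a/\sqrt{2K},$$

where $2J\le K\le h$ and $K$ will be chosen below. For $d\in\{l,2l,\dots,Jl\}$, we have $d\le h$. Define

$$(N_dy)_i=\sqrt{h/(2d)}\,\{(Ay)_{i+d}-(Ay)_i\},\qquad i\le p-d .$$

The rows of $N_d$ have unit norm, and $\|N_d\|_{op}^2\le2d$.

Take $y\in\mathcal B_{\kappa_0}$, and let $\mathcal I$ be its set of small indices. By the Bonferroni inequality, two of the sets $\mathcal I,\mathcal I+l,\dots,\mathcal I+Jl$ share at least $p/J^2$ elements. For some $d$, therefore, $|(N_dy)_i|\le a$ at $p/J^2$ or more indices.

The coordinates of $N_dg$ are standard normal with a finite range of dependence. With high probability, for each of the $J$ values of $d$, at most $2ap=p/(2J^2)$ of them have modulus at most $2a$. It follows that

$$\operatorname{dist}(g,\mathcal B_{\kappa_0})^2\ge\frac{a^2p}{4J^3l}\ge\frac{a^2K}{8J^3}\cdot\frac ph. \tag{A.17}$$

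Apply Gordon's (1985) comparison inequality, in the min–max form of Thrampoulidis et al. (2015), to $\min_{x\in\mathcal X,\,y\in\mathcal B}\max_{\|u\|=1}\langle Zx-y,u\rangle$. For bounded $\mathcal X$ and closed $\mathcal B$, it gives

$$\Pr(Z\mathcal X\cap\mathcal B\ne\emptyset)\le2\Pr\Big(\inf_{x\in\mathcal X}\{\operatorname{dist}(\|x\|g,\mathcal B)+\langle\tilde g,x\rangle\}\le1\Big),$$

with $g$ and $\tilde g$ independent. Take $\mathcal B=\mathcal B_\kappa$ with $\kappa=r_0\kappa_0$. Then $\operatorname{dist}(\|x\|g,\mathcal B)\ge r_0\operatorname{dist}(g,\mathcal B_{\kappa_0})$. By (A.16) and (A.17), the right side tends to zero once $K$ is large enough in terms of $\delta$ and $\eta$. This proves the claim.

**Step 4: the pattern occupies almost every voxel.** Draw $\boldsymbol v$ uniformly, independently of everything else. For $0\le j\le D$, put

$$U_j=(p^j/M)^{1/2}\,\|\Theta_{v_1,\dots,v_j,\cdot}\| .$$

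We prove by induction on $j$ that, for every $\eta>0$, there is $\kappa>0$ such that

$$\Pr(U_j\le\kappa)\le\eta+o_*(1). \tag{A.18}$$

The case $j=0$ is (A.12). For the step from $j-1$ to $j$, define $\tilde U_{j-1}$ and $\tilde U_j$ using $\Theta^j$ in place of $\Theta$. By (A.13), they differ from $U_{j-1}$ and $U_j$ by $o_*(1)$ in mean square.

Fix $v_1,\dots,v_{j-1}$, and view the remaining subarray of $\Theta^j$ as a matrix with rows indexed by $v_j$. Its rank is at most $R$. Let $y$ be a leading right singular vector, and let $(w_k)$ be an orthonormal basis of $W_j$. Set

$$w=p^{(j-1)/2}\sum_k\big\langle(w_k)_{v_1,\dots,v_{j-1},\cdot}\,,y\big\rangle\,w_k,\qquad f=G_{(j)}w/\sqrt M .$$

Then $f$ is $(p^{j-1}/M)^{1/2}$ times the product of that matrix with $y$. Consequently

$$\|f\|\ge\tilde U_{j-1}/\sqrt R,\qquad\tilde U_j\ge\sqrt p\,|f_{v_j}|,\qquad\mathbb E\|w\|^2\le R .$$

The tensor $w\in W_j$ has rank at most $R$ and does not depend on $v_j$. Outside an event of probability $2\eta+o_*(1)$, we have $\|w\|^2\le R/\eta$, and the induction hypothesis bounds $\|f\|$ below by a positive constant. Apply Step 3 to $w\sqrt{\eta/R}$ and average over $v_j$. This gives (A.18) with $3\eta$ in place of $\eta$, which completes the induction.

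Finally, let $\Theta'$ be a second, conditionally independent posterior draw. If $\Theta_{\boldsymbol v}$ and $\Theta'_{\boldsymbol v}$ have opposite signs, then $|\Theta_{\boldsymbol v}-\Theta'_{\boldsymbol v}|\ge|\Theta_{\boldsymbol v}|$. By (A.15) and (A.18),

$$2E\{\pi_{\boldsymbol v}(1-\pi_{\boldsymbol v})\}\le\Pr(U_D\le\kappa)+\frac{\mathbb E\|\Theta-\Theta'\|^2}{\kappa^2M}\le\eta+o_*(1).$$

An unflagged voxel has $2\pi_{\boldsymbol v}(1-\pi_{\boldsymbol v})\ge\beta/2$. Since $\eta$ is arbitrary, $1-\mathcal F_p=o_*(1)$. □
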